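\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,graphicx}
\usepackage{algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}
\title{Optimal Federated Representation Learning below the Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Representation learning lets $M$ clients, each holding $n$ regression samples in $\R^d$, find a $k$-dimensional subspace that contains all their predictors. With isotropic covariates, two samples per client suffice. When every client has its own unknown covariance, the published guarantees need $n\gtrsim k$. We determine the minimax error below the rank, for $n\le k^{1-\Omega(1)}$ and covariances with spectrum in $[1,\kappa]$. It is
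\[
\rho^{\,\min\{n,\ \log M/\log(k/n)\}},\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
\]
This holds up to constant factors when $d\ge 2k$ and $M\ge k^3$ are polynomial in $k$, and the exponent remains sharp for much larger $M$. The upper bound is attained by a polynomial-time algorithm (ChebFRL). It treats the problem as a federated bilevel program in which each client inverts only its own Hessian, through a stochastic Neumann series with Chebyshev weights. The lower bounds hold for all estimators. As a consequence, for every fixed $\kappa>1$ and $n\gtrsim\log k$, recovering a well-covered subspace to a constant angle takes $k^{\Theta(\log k)}$ clients, even with Gaussian data. For $\kappa=1$, polynomially many suffice.
\end{abstract}

\section{Introduction}
Learning a shared representation is a standard way to combine many small data sets \citep{baxter,maurer}. In its basic linear form, client $m\in[M]$ holds $n$ samples $(x,y)\in\R^d\times\R$ from a distribution $\mathcal D_m$. Its population loss $\mathcal L_m(w)=\E_{\mathcal D_m}(y-\langle w,x\rangle)^2$ has minimizer $\theta_m$, and all the $\theta_m$ lie in an unknown subspace $B$ of dimension $k$. Finding $B$ is the distributed bilevel problem
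\begin{align}\label{eq:1}
\min_{\dim U=k}\ & F(U):=\frac1M\sum_{m=1}^M\big[\mathcal L_m(w_m^*(U))-\mathcal L_m(\theta_m)\big] &&\text{(Upper-Level)}\\
\text{s.t. }\ & w_m^*(U)=\arg\min_{w\in U}\mathcal L_m(w),\quad m\in[M]. &&\text{(Lower-Level)}\nonumber
\end{align}
We study Problem \eqref{eq:1} when the covariances $\Sigma_m=\E_{\mathcal D_m}[xx^T]$ are unknown and differ across clients, and when $n\ll k$. A client then cannot solve its own lower-level problem, even if it is told $B$. Two applications lead to this regime.

\textbf{1). Few-Shot Meta Learning.} A feature map is trained on a very large number of tasks, with a handful of examples from each. The number of useful features is often far larger than the number of examples per task, and different tasks see different inputs.

\textbf{2). Personalized Federated Learning.} Devices share a representation and keep private heads \citep{collins}. Each device has little data and may take part only once. Its input distribution and its predictor both reflect the same user, so $\Sigma_m$ and $\theta_m$ may be related in an arbitrary way.

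\begin{table}[t]
\centering
\caption{Guarantees for learning a shared $k$-dimensional representation in $\R^d$. \textbf{CSC} means that unknown client-specific covariances are allowed. Logarithms and condition numbers are omitted from the sample requirements.}\label{tab:1}
\resizebox{\textwidth}{!}{
\begin{tabular}{c|c|c|c|c}
\hline
\textbf{Method}&\textbf{Reference}&\textbf{Samples per client}&\textbf{CSC}&\textbf{Comment}\\ \hline
Method of moments&\citep{tripuraneni,duchi}&$O(1)$&&requires $\Sigma_m=I$\\ \hline
Two-replica spectral&\citep{niu}&$n\ge2$&$\checkmark$&learns the span of the $\Sigma_m\theta_m$ instead of $B$\\ \hline
DFW&\citep{dfw}&$n\gtrsim d$&$\checkmark$&needs a warm start\\ \hline
Empirical risk minimization&\citep{zhangerm}&$n\gtrsim k$&$\checkmark$&nonconvex\\ \hline
ChebFRL&Theorems \ref{th:up}--\ref{th:main}&$n\ge6$&$\checkmark$&minimax for $n\le k^{1-\Omega(1)}$\\ \hline
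\end{tabular}}
\end{table}

The few-shot methods in Table \ref{tab:1} start from $\E[yx]=\Sigma_m\theta_m$, which lies in $B$ when $\Sigma_m=I$ but not in general. \citet{niu} point out that a client with few samples cannot whiten its data, and they assume instead that the vectors $\Sigma_m\theta_m$ share a subspace. \citet{dfw} do whiten locally, at the price of $n\gtrsim d$. \citet{zhangerm} observe that the efficient methods for small $n$ all require identically distributed covariates, and they show that $n\gtrsim k$ suffices for empirical risk minimization. We know of no published guarantee for recovering $B$ under client-specific covariances with $n<k$. This leaves the following question.
\begin{center}
\begin{tcolorbox}
\textbf{How well can a shared representation be learned when each client has its own covariance and far fewer samples than the rank?}
\end{tcolorbox}
\end{center}

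Our answer starts from the design of the federated bilevel method AdaFBiO \citep{huang}. There, the server fixes a matrix for the duration of a round. Each client applies the inverse of \emph{its own} lower-level Hessian through a truncated Neumann series whose factors use independent samples, and the server averages the results. The property we exploit is that the \emph{mean} of such a series is accurate after a number of samples that does not depend on the dimension. Its variance is large, but averaging over clients reduces it. We show that the right version of this trade is statistically optimal. The paper makes three contributions.
\begin{itemize}
\item[(1)] We give an algorithm, ChebFRL, that reaches error $O(\rho^{2K})$ from $n\ge 2K+2$ samples per client and $\mathrm{poly}(d)\cdot O(K^2k/n)^{2K}$ clients, where $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. It needs no initialization and no diversity condition, and each client sends at most one message (Theorem \ref{th:up}).
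\item[(2)] We prove two lower bounds for arbitrary estimators. The first limits what $M$ clients can achieve. It holds for Gaussian data and for over-parameterized representations (Theorem \ref{th:gauss}). The second limits what $n$ samples per client can achieve with any number of clients (Theorem \ref{th:floor}).
\item[(3)] We conclude that the minimax error is $\rho^{\min\{n,\log M/\log(k/n)\}}$ (Theorem \ref{th:main}). Recovering a well-covered subspace to a constant angle takes $(k/n)^{(1+o(1))\log k/\log(1/\rho)}$ clients (Corollary \ref{cor:angle}).
\end{itemize}

\section{Related Works}
We discuss earlier results on the problem, and then the sources of our upper-bound and lower-bound techniques.

\subsection{Linear Representation Learning}
\citet{du} and \citet{tripuraneni} gave statistical guarantees for the linear model above. For isotropic covariates, moment methods \citep{tripuraneni,kongmeta,duchi} and alternating methods \citep{collins,thekumparampil} are efficient. \citet{niu} found the optimal rate for well-covered subspaces. More recently, \citet{cai} studied how the smallest eigenvalue of the task covariance governs the minimax rate, and \citet{ding} gave a near-optimal first-order method. The results closest to our setting are \citep{dfw,zhangerm}, described above. For halfspaces, \citet{aliakbarpour} give distribution-free guarantees with $k+2$ samples per task.

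\subsection{Stochastic Approximation of Inverse Hessians}
Neumann series with independent factors appear in stochastic Newton methods \citep{agarwal} and in bilevel optimization \citep{ghadimi}. \citet{huang} runs them locally on each client. The average of local hypergradients is the true hypergradient when the lower-level variables are private, as in \eqref{eq:1}, though not in general when they are shared. We use only the private case, and we rely on no theorem of \citep{huang}.

In statistics, the closest idea is that of \citet{kongvaliant}. They estimate the explained variance of a single regression from $o(d)$ samples by estimating polynomials in its unknown covariance, and they prove lower bounds for that problem. Higher-order influence functions \citep{robins} use related expansions. Our algorithm also borrows heavy-ball momentum \citep{polyak}, two independent replicas per client \citep{kongmeta,duchi,niu}, and the use of extra rank in greedy low-rank optimization \citep{geco,jain}.

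\subsection{Lower-Bound Techniques}
Our hard covariances contain the tridiagonal matrix used in oracle lower bounds for convex optimization \citep{nesterov}. We place no restriction on the estimator, so this matrix has to be hidden statistically. For Theorem \ref{th:gauss} we hide it along random directions and apply the information-percolation method of \citet{polyanskiy} and \citet{abbe}. For Theorem \ref{th:floor} we use priors with matching moments, as in functional estimation \citep{wuyang}.

\section{Preliminaries}
\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|v\|_\Sigma^2=v^T\Sigma v$. For a random vector $v$, $\|v\|_{L^p}=(\E\|v\|^p)^{1/p}$. The orthogonal projector onto a subspace $U$ is $P_U$, and $P_U^\perp=I-P_U$. The eigenvalues of a symmetric matrix are $\lambda_1\ge\lambda_2\ge\cdots$. Its top-$\ell$ eigenspace is spanned by eigenvectors for the first $\ell$ of them, and is $\R^d$ if $\ell\ge d$. Logarithms are natural, and $\mathcal I(\cdot\,;\cdot)$ is mutual information. Throughout, $\kappa>1$ and
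\[
\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad S=\frac1M\sum_{m=1}^M\theta_m\theta_m^T .
\]

\subsection{Assumptions}
An \emph{instance} is a list $\mathcal D_1,\dots,\mathcal D_M$ that satisfies the following conditions. All $Mn$ samples are independent. We write $\xi=y-\langle\theta_m,x\rangle$ for the residual of client $m$, so that $\E[\xi x]=0$.
\begin{assumption}\label{as:1}
For every $m$, $I\preceq\Sigma_m\preceq\kappa I$.
\end{assumption}
\begin{assumption}\label{as:2}
For every $m$ and every unit vector $u$, $\|\langle u,x\rangle\|_{L^4}\le\sigma$ and $\|\xi\|_{L^4}\le\sigma$. Here $\sigma\ge3\kappa$ is a constant.
\end{assumption}
\begin{assumption}\label{as:3}
There is a $k$-dimensional subspace $B$ such that $\theta_m\in B$ and $\|\theta_m\|\le1$ for every $m$.
\end{assumption}
An instance is \emph{Gaussian} if each $\mathcal D_m$ is a centered Gaussian law. In that case $\xi$ is independent of $x$, and we have the usual well-specified linear model. We measure error by
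\[
\Phi(U)=\frac1M\sum_{m=1}^M\|P_U^\perp\theta_m\|^2=\tr(P_U^\perp S),\qquad \cR=\inf_{\hat B}\ \sup_{\text{instances}}\E\,\Phi(\hat B).
\]
The infimum is over all, possibly randomized, estimators that see all the data and return a $k$-dimensional subspace.

\subsection{The Lower-Level Problems}
Fix a subspace $U$ of any dimension. Put $w_m^*=w_m^*(U)$, $g_m=\Sigma_m(\theta_m-w_m^*)$ and $F_m=\|\theta_m-w_m^*\|_{\Sigma_m}^2$, so that $F(U)=\frac1M\sum_mF_m$.
\begin{lemma}\label{lem:ll}
For every $m$, we have $g_m\perp U$, $\langle g_m,\theta_m\rangle=F_m$, and
\[
\|g_m\|^2\le\kappa F_m,\qquad \|w_m^*+g_m-\theta_m\|^2\le\kappa F_m,\qquad \|P_U^\perp\theta_m\|^2\le F_m\le\kappa\|P_U^\perp\theta_m\|^2 .
\]
Moreover $\|w_m^*\|\le\sqrt\kappa$ and $\|\theta_m-w_m^*\|\le\sqrt\kappa$.
\end{lemma}
In particular $\Phi\le F\le\kappa\Phi$, so our rates also apply to the objective of \eqref{eq:1}. If $U$ has an orthonormal basis $Q$, the hypergradient of $F_m$ with respect to $Q$ is $-2g_m(w_m^*)^TQ$. It involves only the Hessian of client $m$, restricted to $U$.

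\section{Chebyshev Federated Representation Learning Algorithm}
Algorithm \ref{alg:1} maintains a subspace $U_t$ whose dimension is a moderate multiple of $k$. The projector onto $U_t$ is common to all clients and stays fixed during their local steps.

\begin{algorithm}[t]
\caption{Chebyshev Federated Representation Learning (\textbf{ChebFRL})}\label{alg:1}
\begin{algorithmic}[1]
\STATE \textbf{Input:} depth $K\ge2$ with $2K+2\le n$, number of rounds $T$, participation rate $q\in(0,1]$.
\STATE \textbf{Initialize:} $U_1=\{0\}$, $\alpha=(1-\rho)^2$, $b=\lfloor n/(2K+2)\rfloor$, $\ell=k+\lceil4\kappa k\rceil$.
\FOR{$t=1,\dots,T$}
\STATE Select each client not selected before, independently with probability $q$, and send it $P=P_{U_t}$.
\FOR{each selected client $m$ (\textbf{in parallel})}
\STATE Take $K+1$ disjoint batches of $b$ samples, and let $h_j(w)=\frac1b\sum_{(x,y)\in\text{batch }j}x\,(y-\langle x,w\rangle)$ for $0\le j\le K$.
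\STATE Set $w_{-1}=w_0=0$ and $w_{j+1}=w_j+\alpha Ph_j(w_j)+\rho^2(w_j-w_{j-1})$ for $0\le j<K$.
\STATE Set $\hat w=(w_K-\rho^2w_{K-2})/(1-\rho^2)$ and $z_m=\hat w+h_K(\hat w)$.
\STATE Repeat lines 6--8 on unused samples to get $z_m'$, and send $(z_m,z_m')$.
\ENDFOR
\STATE $\hat S_t=\frac1{2qM}\sum_{m\text{ selected in round }t}\big(z_m(z_m')^T+z_m'z_m^T\big)$.
\STATE $U_{t+1}=U_t+(\text{top-$\ell$ eigenspace of }\hat S_t)$.
\ENDFOR
\STATE \textbf{Output:} $\hat B$, the top-$k$ eigenspace of $\hat S_T$.
\end{algorithmic}
\end{algorithm}

Line 7 is the local Hessian inversion. Without momentum and with step size $1/\kappa$, it unrolls into a sum of products of independent factors $I-P\hat\Sigma_jP/\kappa$, where $\hat\Sigma_j$ is the covariance of batch $j$. This is the Neumann series used in \citep{huang}, and its bias decays like $(1-1/\kappa)^K$. The momentum term and the extrapolation in line 8 turn it into a Chebyshev series, whose bias decays like $\rho^K$.

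The batches may have size one, and then the local iterates can diverge. We only use that their means converge. Each step multiplies the second moment by about $\dim(U_t)/b$. The shared projector is what makes this factor scale with $k/n$ and not with $d/n$.

Since $z_m$ and $z_m'$ are independent, $\hat S_t$ estimates $\frac1M\sum_m(w_m^*+g_m)(w_m^*+g_m)^T$. Its block between $U_t^\perp$ and $U_t$ is, up to a factor $-2$, the average of the local hypergradients. Its block on $U_t^\perp$ lets the algorithm make progress where that average vanishes, so no warm start is needed.

\section{Theoretical Analysis}
We begin with three lemmas, on a client's message, the server's average and the progress in one round. Every proof is in the Appendix. Define
\[
\delta=2\kappa^2\rho^K,\qquad \Lambda=\max\{4,\ \sigma^4\ell T/b\},\qquad W=576\,\kappa^3\sigma^4d\,\Lambda^K .
\]
\begin{lemma}\label{lem:local}
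Fix a subspace $U$ with $\dim U\le\ell T$. Let $z_m$ be computed by lines 6--8 with $P=P_U$, and let $\mu_m(U)=\E z_m$. Then
\[
\|\mu_m(U)-w_m^*-g_m\|\le\delta,\qquad\|\mu_m(U)\|\le4\kappa^2,\qquad\E\|z_m\|^2\le W .
\]
\end{lemma}
Let $Z(U)\in\R^{d\times M}$ have columns $\mu_m(U)/\sqrt M$.
\begin{lemma}\label{lem:server}
For every $t\le T$, \ $\E\|\hat S_t-Z(U_t)Z(U_t)^T\|\le\eta:=16\kappa^4qT+W/\sqrt{qM}$.
\end{lemma}
\begin{lemma}\label{lem:progress}
Let $\dim U\le \ell T$, let $\hat S$ be symmetric, and put $\zeta=\|\hat S-Z(U)Z(U)^T\|$. Let $V$ and $\hat B$ be the top-$\ell$ and top-$k$ eigenspaces of $\hat S$. Then
\begin{align}
\Phi(U+V)&\le\Big(1-\frac1{12\kappa}\Big)\Phi(U)+\frac{27\delta^2+24k\zeta}{12\kappa},\label{eq:prog}\\
\Phi(\hat B)&\le8\kappa^2\Phi(U)+8\delta^2+4k\zeta.\label{eq:round}
\end{align}
\end{lemma}

\subsection{Error Analysis of ChebFRL}
\begin{theorem}\label{th:up}
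Let $K\ge2$ and $n\ge2K+2$. Run Algorithm \ref{alg:1} with $T=1+\lceil24\kappa K\log(1/\rho)\rceil$ and $q=\rho^{2K}/(16kT)$. If
\begin{equation}\label{eq:M}
M\ge6\cdot10^6\,\sigma^8d^2k^3\,T\,(\Lambda/\rho^3)^{2K},
\end{equation}
then $\E\,\Phi(\hat B)\le1300\,\kappa^6\rho^{2K}$ on every instance.
\end{theorem}
\begin{remark}\label{rem:base}
We have $\ell\le6\kappa k$ and $b\ge n/(6K)$. So for $n\le k$ and fixed $\kappa,\sigma$, we have $T=O(K)$ and $\Lambda/\rho^3=O(K^2k/n)$. The running time is polynomial in $M$, $n$ and $d$.
\end{remark}

\subsection{Lower Bounds for All Estimators}
\begin{theorem}[\textbf{Limited number of clients}]\label{th:gauss}
Let $D\ge2$ and $J\ge1$ be integers with $k\ge96\kappa^2DJn$, and suppose that
\[
1024k^2\le M\le\frac1{16D^3n^2}\Big(\frac k{48\kappa^2DJn}\Big)^{2J}.
\]
\begin{itemize}
\item[(a)] Let $d\ge k+(D-1)\lfloor k/2\rfloor$. For every estimator $\hat U$ of dimension at most $k+(D/2-1)\lfloor k/2\rfloor$, there is a Gaussian instance on which $\E\,\Phi(\hat U)\ge\rho^{2J+2}/(96\kappa^2)$.
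\item[(b)] Let $D=2$, $d\ge k+1$ and $\rho^{2J+2}\ge\kappa^2/k$. For every $k$-dimensional estimator $\hat B$, there is a Gaussian instance with $\lambda_k(S)\ge1/(8k)$ on which $\Pr(\|P_{\hat B}-P_B\|\ge1/2)\ge1/3$.
\end{itemize}
\end{theorem}
\begin{remark}
With $D=2$, part (a) bounds $\cR$. Larger $D$ shows that allowing a representation of dimension $O(k)$ changes only the constants.
\end{remark}

\begin{theorem}[\textbf{Limited number of samples}]\label{th:floor}
If $1\le n\le k/2$, $d\ge2k$ and $M\ge1024k^2$, then $\cR\ge\rho^{n+2}/(96\kappa^2)$.
\end{theorem}

\subsection{The Minimax Rate}
\begin{theorem}\label{th:main}
Fix $\kappa>1$, $\sigma\ge3\kappa$ and $A>1$. There are constants $C$ and $k_0$, depending only on these, with the following property. Let $k\ge k_0$, $2k\le d\le k^A$, $1\le n\le k^{1-1/A}$ and $M\ge k^3$. Put
\[
L=\frac{\log M}{\log(k/n)},\qquad\nu=\min\{n,L\},
\]
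and suppose that $\nu\le k^{1/(4A)}$. Then
\[
\big|\log\cR-\nu\log\rho\big|\le C\Big(1+\frac{\nu\log(2\nu)}{\log k}\Big).
\]
If $L\le n$, the same holds for the minimax error over Gaussian instances.
\end{theorem}
\begin{remark}
Thus $\cR=\Theta(\rho^\nu)$ whenever $\nu\log\nu=O(\log k)$, which covers all $k^3\le M\le k^{\log k/\log\log k}$. Also $\cR=\rho^{(1+o(1))\nu}$ whenever $\nu\to\infty$ and $\nu=k^{o(1)}$. For example, take $\kappa=9$, $n=\sqrt k$ and $M=k^\gamma$ with $\gamma\ge3$ fixed. For large $k$ the minimax error is $\Theta(4^{-\gamma})$, with constants that do not depend on $\gamma$. No polynomial number of clients makes it vanish.
\end{remark}

Much of the literature assumes $\lambda_k(S)=\Omega(1/k)$ and measures error by the largest principal angle. Let $M^*$ be the least integer such that, for every $M\ge M^*$, some estimator achieves $\|P_{\hat B}-P_B\|<1/2$ with probability at least $3/4$ on all instances with $\lambda_k(S)\ge1/(8k)$.
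\begin{corollary}\label{cor:angle}
Fix $\kappa,\sigma,A$ as above. If $k<d\le k^A$ and $2\log k/\log(1/\rho)\le n\le k^{1-1/A}$, then as $k\to\infty$,
\[
M^*=(k/n)^{(1+o(1))\log k/\log(1/\rho)} .
\]
The same holds when only Gaussian instances are considered.
\end{corollary}
\begin{remark}
For Gaussian instances with $\Sigma_m=I$, polynomially many clients suffice for this task even when $n=2$ \citep{duchi,niu}. So any fixed amount of covariance heterogeneity raises the worst-case cost from polynomial to $k^{\Theta(\log k)}$.
\end{remark}

\section{Conclusion}
We determined the minimax error of linear representation learning under client-specific covariances when the local sample size is polynomially smaller than the rank. Local Hessian inversion by a stochastic series is optimal in this regime. Its bias gives the limit $\rho^n$, and its variance gives the limit $\rho^{\log M/\log(k/n)}$.

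Two cases are not settled here. Our bounds are not sharp when $n=k^{1-o(1)}$. Also, the instances in Theorem \ref{th:floor} are Gaussian mixtures whose residuals are uncorrelated with $x$ but not independent of it. For well-specified models with $n<\log M/\log(k/n)$, our upper bound holds but we do not know whether it is tight.

\newpage
\appendix
\section{Appendix}
We prove the upper bound first, then the two lower bounds, and then combine them. We often use the identities
\[
1-\rho=\frac2{\sqrt\kappa+1},\qquad1+\rho=\sqrt\kappa\,(1-\rho),\qquad\frac{1+\rho^2}{1-\rho^2}=\frac{\kappa+1}{2\sqrt\kappa}\le\sqrt\kappa .
\]

\subsection{The Upper Bound}
\begin{proof}[Proof of Lemma \ref{lem:ll}]
Drop the index $m$. Since $\mathcal L(w)-\mathcal L(\theta)=\|w-\theta\|_\Sigma^2$, the point $w^*$ is the $\Sigma$-orthogonal projection of $\theta$ onto $U$. Hence $g\perp U$ and $\langle g,\theta\rangle=\langle g,\theta-w^*\rangle=F_m$. Both $\|w^*\|_\Sigma$ and $\|\theta-w^*\|_\Sigma$ are at most $\|\theta\|_\Sigma\le\sqrt\kappa$, and $\|\cdot\|\le\|\cdot\|_\Sigma$.

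Next, $w^*+g-\theta=(\Sigma-I)(\theta-w^*)$ and $(\Sigma-I)^2\preceq\Sigma^2\preceq\kappa\Sigma$. This gives the first two inequalities. Finally,
\[
\|P_U^\perp\theta\|^2\le\|\theta-w^*\|^2\le F_m\le\|\theta-P_U\theta\|_\Sigma^2\le\kappa\|P_U^\perp\theta\|^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:local}]
Drop the index $m$. Let $\Delta_j=h_j(w_j)-\Sigma(\theta-w_j)$ for $j<K$. Batch $j$ is independent of $w_j$, so $\E[\Delta_j\mid w_j]=0$. By Cauchy--Schwarz and Assumption \ref{as:2}, every fixed unit vector $u$ satisfies
\begin{equation}\label{eq:noise}
\E[\langle u,\Delta_j\rangle^2\mid w_j]\le\frac1b\,\E\big[\langle u,x\rangle^2(\xi+\langle x,\theta-w_j\rangle)^2\mid w_j\big]\le\frac{\sigma^4}b(1+\|\theta-w_j\|)^2 .
\end{equation}
The same holds for $\Delta_K=h_K(\hat w)-\Sigma(\theta-\hat w)$, with $\hat w$ in place of $w_j$.

All the $w_j$ lie in $U$, and $P\Sigma(\theta-w)=P\Sigma P(w^*-w)$ for $w\in U$. Define a symmetric operator $X$ on $U$ by $2\rho X=(1+\rho^2)I-\alpha P\Sigma P$. Since $\alpha=(1-\rho)^2$ and $\alpha\kappa=(1+\rho)^2$, we have $\|X\|\le1$. The errors $e_j=w_j-w^*$ satisfy
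\[
e_{j+1}=2\rho Xe_j-\rho^2e_{j-1}+\alpha P\Delta_j,\qquad e_{-1}=e_0=-w^*.
\]
Let $\mathsf T_j$ and $\mathsf U_j$ be the Chebyshev polynomials of the first and second kind evaluated at $X$, with $\mathsf U_{-1}=0$. Recall that $\mathsf U_{j+1}=2X\mathsf U_j-\mathsf U_{j-1}$, $\|\mathsf T_j\|\le1$, $\|\mathsf U_j\|\le j+1$, and $\mathsf U_j-\mathsf U_{j-2}=2\mathsf T_j$ for $j\ge1$. By induction,
\begin{equation}\label{eq:unroll}
e_j=-\rho^j(\mathsf U_j-\rho\,\mathsf U_{j-1})w^*+\alpha\sum_{i=0}^{j-1}\rho^{j-1-i}\,\mathsf U_{j-1-i}P\Delta_i .
\end{equation}
The sum in \eqref{eq:unroll} has mean zero.

\emph{Bias.} We have $\hat w-w^*=(e_K-\rho^2e_{K-2})/(1-\rho^2)$. Therefore
\[
\E\hat w-w^*=-\frac{2\rho^K}{1-\rho^2}(\mathsf T_K-\rho\,\mathsf T_{K-1})w^*,\qquad\|\E\hat w-w^*\|\le\frac{2\sqrt\kappa\,\rho^K}{1-\rho}\le2\kappa\rho^K .
\]
Also $\mu=\E\hat w+\Sigma(\theta-\E\hat w)=w^*+g+(I-\Sigma)(\E\hat w-w^*)$, which proves the first claim. By Lemma \ref{lem:ll}, $\|w^*+g-\theta\|\le\kappa$. So $\|\mu\|\le1+\kappa+\delta\le4\kappa^2$.

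\emph{Second moment.} Let $E_j=\big\|1+\|\theta-w_j\|\big\|_{L^2}$. Since $(j+1)\rho^j\le1/(1-\rho)$, the first term of \eqref{eq:unroll} has norm at most $2\sqrt\kappa/(1-\rho)=\kappa+\sqrt\kappa$. Hence $1+\|\theta-\E w_j\|\le4\kappa$.

Summing \eqref{eq:noise} over an orthonormal basis of $U$ gives $\|P\Delta_i\|_{L^2}\le\sqrt\Lambda\,E_i$. Since $\alpha\sum_{i\ge0}(i+1)\rho^i=1$, equation \eqref{eq:unroll} gives, for $j\ge1$,
\[
\|w_j-\E w_j\|_{L^2}\le\sqrt\Lambda\max_{i<j}E_i,\qquad E_j\le4\kappa+\sqrt\Lambda\max_{i<j}E_i .
\]
As $E_0\le 2$ and $\Lambda\ge4$, induction gives $E_j\le4\kappa\sum_{i=0}^j\Lambda^{i/2}\le8\kappa\Lambda^{j/2}$. It follows that $\|w_j-\E w_j\|_{L^2}\le8\kappa\Lambda^{j/2}$, and so $\|\hat w-\E\hat w\|_{L^2}\le8\kappa^{3/2}\Lambda^{K/2}$. Together with $1+\|\theta-\E\hat w\|\le1+\sqrt\kappa+2\kappa\le4\kappa$, this yields
\[
\hat E:=\big\|1+\|\theta-\hat w\|\big\|_{L^2}\le12\kappa^{3/2}\Lambda^{K/2}.
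\]
Finally $z=\theta+(\Sigma-I)(\theta-\hat w)+\Delta_K$. By \eqref{eq:noise}, $\|z\|_{L^2}\le(\kappa+\sigma^2\sqrt d)\hat E\le2\sigma^2\sqrt d\,\hat E\le\sqrt W$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:server}]
Condition on the selections and messages before round $t$. This fixes $U_t$, which has dimension at most $\ell T$, and the set $\mathcal A$ of clients already used. The data of the other clients are independent of this history. So the conditional mean of $\hat S_t$ is $\bar S=\frac1M\sum_{m\notin\mathcal A}\mu_m(U_t)\mu_m(U_t)^T$.

By Lemma \ref{lem:local}, $\|\bar S-Z(U_t)Z(U_t)^T\|\le16\kappa^4|\mathcal A|/M$, and $\E|\mathcal A|\le qTM$. The contributions of different clients are conditionally independent, and so are $z_m$ and $z_m'$. Hence
\[
\E\|\hat S_t-\bar S\|_F^2\le M\cdot\frac{qW^2}{(qM)^2}=\frac{W^2}{qM}.
\]
The triangle inequality and Jensen's inequality finish the proof.
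\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:progress}]
Write $Z=Z(U)$ and $F=F(U)$. Let $\Theta$, $Y$ and $\Gamma$ have columns $\theta_m/\sqrt M$, $w_m^*/\sqrt M$ and $g_m/\sqrt M$. Lemmas \ref{lem:ll} and \ref{lem:local} give $P_U\Gamma=0$ and
\begin{equation}\label{eq:facts}
\langle\Gamma,\Theta\rangle=F,\quad\|\Gamma\|_F\le\sqrt{\kappa F},\quad\|Z-Y-\Gamma\|_F\le\delta,\quad\|Z-\Theta\|_F\le\sqrt{\kappa F}+\delta .
\end{equation}
Suppose that $\ell<d$. Since $\Theta$ has rank at most $k$, the Eckart--Young theorem gives $\sum_{i>k}\lambda_i(ZZ^T)\le\|Z-\Theta\|_F^2$. With Weyl's inequality and $\ell-k\ge4\kappa k$, we get
\[
\|P_V^\perp Z\|^2\le\lambda_{\ell+1}(\hat S)+\zeta\le\lambda_{\ell+1}(ZZ^T)+2\zeta\le\frac{\|Z-\Theta\|_F^2}{4\kappa k}+2\zeta .
\]
Therefore
\begin{equation}\label{eq:tail}
\sqrt k\,\|P_V^\perp Z\|\le\tfrac12\sqrt F+\tfrac12\delta+\sqrt{2k\zeta}.
\end{equation}
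If $\ell\ge d$, then $P_V^\perp=0$ and \eqref{eq:tail} is trivial.

Let $U'=U+V$ and $\Pi=P_{U'}-P_U$. Then $\Pi$ is a projector with $\|\Pi\Theta\|_F^2=\Phi(U)-\Phi(U')$. The matrix $P_{U'}^\perp\Theta$ has rank at most $k$ and Frobenius norm $\sqrt{\Phi(U')}\le\sqrt F$, so its nuclear norm is at most $\sqrt{kF}$. Also $P_{U'}^\perp Y=0$ and $\|P_{U'}^\perp Z\|\le\|P_V^\perp Z\|$. Hence, by \eqref{eq:facts},
\[
F=\langle\Gamma,\Pi\Theta\rangle+\langle P_{U'}^\perp\Gamma,P_{U'}^\perp\Theta\rangle\le\sqrt{\kappa F}\sqrt{\Phi(U)-\Phi(U')}+\big(\sqrt k\,\|P_V^\perp Z\|+\delta\big)\sqrt F .
\]
With \eqref{eq:tail}, this gives $\sqrt F\le2\sqrt{\kappa(\Phi(U)-\Phi(U'))}+3\delta+\sqrt{8k\zeta}$. Squaring,
\[
\Phi(U)\le F\le12\kappa\big(\Phi(U)-\Phi(U')\big)+27\delta^2+24k\zeta,
\]
which rearranges to \eqref{eq:prog}.

For \eqref{eq:round}, note that $\tr(P_{\hat B}\hat S)\ge\tr(P_B\hat S)$. So $\tr(P_{\hat B}ZZ^T)\ge\tr(P_BZZ^T)-2k\zeta$, that is,
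\[
\|P_{\hat B}^\perp Z\|_F^2\le\|P_B^\perp Z\|_F^2+2k\zeta\le\|Z-\Theta\|_F^2+2k\zeta .
\]
Thus $\Phi(\hat B)\le2\|P_{\hat B}^\perp Z\|_F^2+2\|Z-\Theta\|_F^2\le8\kappa F+8\delta^2+4k\zeta$. Now use $F\le\kappa\Phi(U)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:up}]
Take expectations in \eqref{eq:prog} and use Lemma \ref{lem:server}. Since $\Phi(U_1)\le1$,
\[
\E\,\Phi(U_T)\le e^{-(T-1)/(12\kappa)}+27\delta^2+24k\eta\le\rho^{2K}+27\delta^2+24k\eta .
\]
By \eqref{eq:round}, $\E\,\Phi(\hat B)\le8\kappa^2\rho^{2K}+224\kappa^2\delta^2+196\kappa^2k\eta$.

The choice of $q$ gives $16\kappa^4qTk=\kappa^4\rho^{2K}$. Since $16\cdot576^2<6\cdot10^6$, condition \eqref{eq:M} gives $kW/\sqrt{qM}\le\kappa^4\rho^{2K}$. So $k\eta\le2\kappa^4\rho^{2K}$. With $\delta^2=4\kappa^4\rho^{2K}$, the error is at most $(8+896+392)\kappa^6\rho^{2K}$.
\end{proof}

\subsection{Tools for the Lower Bounds}
Let $a=\sqrt{\kappa-1}/2$, so that $a^2=\rho/(1-\rho)^2$. Let $H_N$ be the $N\times N$ tridiagonal matrix with diagonal entries $1+2a^2=(\kappa+1)/2$ and off-diagonal entries $-a^2$.
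\begin{lemma}\label{lem:tri}
We have $I\preceq H_N\preceq\kappa I$ and $(H_N^{-1})_{N1}\ge(1-\rho^2)\rho^N/a^2$.
\end{lemma}
\begin{proof}
The first claim follows from Gershgorin's theorem. For the second, put
\[
u_j=\frac{\rho^j-\rho^{2N+2-j}}{a^2(1-\rho^{2N+2})}.
\]
Since $1+2a^2=a^2(\rho+1/\rho)$, we have $(1+2a^2)u_j=a^2(u_{j-1}+u_{j+1})$. Also $u_{N+1}=0$ and $a^2u_0=1$. So $(u_1,\dots,u_N)$ is the first column of $H_N^{-1}$.
\end{proof}

Both lower bounds use the same reduction. Let $1\le r\le k/2$, $D\ge2$ and $\cC=\R^{k-r}$. A \emph{hard family with signal $\tau\in(0,1]$} consists of:
\begin{itemize}
\item a random unit vector $f\in\R^D$, taking finitely many values, with $\E ff^T=I/D$;
\item given $f$, a random client distribution with covariates in $\cC\oplus\R^D$. It satisfies Assumptions \ref{as:1} and \ref{as:2}, and its predictor has the form $\theta=(\theta_\cC,\varsigma\tau f)$ with $\|\theta\|\le1$, $\varsigma\in\{\pm1\}$ and $\E[\varsigma\theta_\cC\mid f]=0$.
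\end{itemize}
Its \emph{leakage} $\iota$ is the mutual information between $f$ and the $n$ samples of one such client.

\begin{lemma}\label{lem:red}
Suppose that a hard family has $M\iota\le1/32$, and that $M\ge1024k^2$ and $d\ge k+(D-1)r$.
\begin{itemize}
\item[(a)] If $r=\lfloor k/2\rfloor$, every estimator $\hat U$ of dimension at most $k-r+Dr/2$ has $\E\,\Phi(\hat U)\ge\tau^2/96$ on some instance.
\item[(b)] If $r=1$, $f$ is uniform on $\{\pm1/\sqrt2\}^2$ and $\tau^2\ge1/k$, every $k$-dimensional estimator has $\Pr(\|P_{\hat B}-P_B\|\ge1/2)\ge1/3$ on some instance with $\lambda_k(S)\ge1/(8k)$.
\end{itemize}
If the clients of the family are Gaussian, so are these instances.
\end{lemma}
\begin{proof}
We build a random instance. Choose orthogonal coordinate subspaces $\cC,\cT_1,\dots,\cT_r$ of $\R^d$ with $\dim\cT_i=D$. Draw independent copies $f_i\in\cT_i$ of $f$, and let $B=\cC\oplus\mathrm{span}(f_1,\dots,f_r)$. There are three kinds of clients.
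\begin{itemize}
\item For each $i$, a group of $\lfloor M/(2r)\rfloor\ge M/(4r)$ clients is drawn from the family on $\cC\oplus\cT_i$, independently given $f_i$. Their other coordinates are independent standard normals.
\item For each coordinate vector $e$ of $\cC$, there are $\lfloor M/(2k)\rfloor\ge M/(4k)$ clients with $\theta=e$.
\item The remaining clients have $\theta=0$.
\end{itemize}
The last two kinds have standard normal covariates and independent standard normal noise.

\emph{Coverage.} Write $S$ in blocks with respect to $\cC$ and $\mathrm{span}(f_1,\dots,f_r)$. The diagonal blocks dominate $I/(4k)$ and $\tau^2I/(4r)$. Given the $f_i$, the off-diagonal block $S'$ is a sum of at most $M$ independent centered matrices, each of Frobenius norm at most $\tau/M$. So $\E\|S'\|_F^2\le\tau^2/M$. By Markov's inequality, the event $\mathcal E=\{\|S'\|^2\le\tau^2/(64kr)\}$ fails with probability at most $64kr/M\le1/32$. On $\mathcal E$, the norm $\|S'\|$ is at most half the geometric mean of the two diagonal bounds. Hence
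\begin{equation}\label{eq:cover}
S\succeq\min\Big\{\frac1{8k},\frac{\tau^2}{8r}\Big\}P_B\qquad\text{on }\mathcal E.
\end{equation}

\emph{Information.} The data outside group $i$ are independent of the pair formed by $f_i$ and the data of group $i$. The clients of group $i$ are i.i.d.\ given $f_i$. So every estimator $\hat U$ satisfies $\mathcal I(f_i;\hat U)\le M\iota\le1/32$. By Pinsker's inequality, the law of $(f_i,\hat U)$ is within total variation distance $1/8$ of the product of its marginals.

\emph{Part (a).} It follows that $\E\|P_{\hat U}f_i\|^2\le\E\tr(P_{\hat U}P_{\cT_i})/D+1/8$. The matrix $P_\cC+\frac1D\sum_iP_{\cT_i}$ has $k-r$ eigenvalues equal to $1$, and the others lie in $[0,1/D]$. The bound on $\dim\hat U$ therefore gives
\[
\E\tr(P_{\hat U}P_B)\le(k-r)+\frac r2+\frac r8 .
\]
So $G=\tr(P_{\hat U}^\perp P_B)$ has $\E G\ge3r/8$. Since $0\le G\le k\le3r$, we get $\E[G\mathbf 1_{\mathcal E}]\ge3r/8-3r/32\ge r/4$. By \eqref{eq:cover},
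\[
\E\,\Phi(\hat U)\ge\min\Big\{\frac r{32k},\frac{\tau^2}{32}\Big\}\ge\frac{\tau^2}{96}.
\]
This is an average over instances, so it holds for some instance.

\emph{Part (b).} Here $P_B$ takes two equally likely values, at spectral distance $1$. Under the product law, $\|P_{\hat B}-P_B\|\ge1/2$ with probability at least $1/2$. Under the true law, this event and $\mathcal E$ occur together with probability at least $1/2-1/8-1/32>1/3$. The event $\mathcal E$ depends only on the instance, and it implies $\lambda_k(S)\ge1/(8k)$.
\end{proof}

We also use the strong data processing inequality for the binary symmetric channel \citep{ahlswede}. It states that if $s\to X\to X'$ is a Markov chain, $X\in\{\pm1\}$, and $X'$ is $X$ flipped with probability $(1-t)/2$, then $\mathcal I(s;X')\le t^2\,\mathcal I(s;X)$.
\begin{lemma}\label{lem:sdpi}
Let $(s,X)$ have any joint law with $X\in\{\pm1\}$. Let $Y=\gamma X+G$, where $\gamma\ge0$ and $G\sim\mathcal N(0,1)$ is independent of $(s,X)$. Then $\mathcal I(s;Y)\le\min\{1,2\gamma^2\}\,\mathcal I(s;X)$.
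\end{lemma}
\begin{proof}
Write $Y=X(\gamma+G')$, where $G'=XG$ is standard normal and independent of $(s,X)$. Then $|Y|$ is independent of $(s,X)$. Given $|Y|$, the sign of $Y$ is the output of a binary symmetric channel with $t=\tanh(\gamma|Y|)$. Hence $\mathcal I(s;Y)\le\E[\tanh^2(\gamma|Y|)]\,\mathcal I(s;X)$. The expectation is at most $\min\{1,\gamma^2(1+\gamma^2)\}\le\min\{1,2\gamma^2\}$.
\end{proof}

\subsection{Proof of Theorem \ref{th:gauss}}
Take $r=\lfloor k/2\rfloor$ for part (a) and $r=1$ for part (b). We link the label to each coordinate of $\R^D$ by a chain of $J$ random directions that are private to the client.

\medskip\noindent\textbf{The family.} Let $p=\lfloor(k-r)/(DJ)\rfloor\ge k/(4DJ)$. In $\cC$, choose disjoint blocks of $p$ coordinates, indexed by $(c,j)\in[D]\times[J]$. Regard coordinate $c$ of $\R^D$ as a one-dimensional block $(c,J+1)$. Let $s$ be uniform on $\{\pm1\}^D$, and let $f=s/\sqrt D$.

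A client draws a uniform sign $\varsigma$ and independent uniform vectors $v_{c,j}\in\{\pm p^{-1/2}\}^p$ for $j\le J$. It sets $v_{c,J+1}=\tilde s_c:=\varsigma s_c$. For each sample, it draws fresh independent standard normals $\omega_{c,j}$, $0\le j\le J+1$, and sets
\[
x_{c,j}=a(\omega_{c,j-1}-\omega_{c,j})\,v_{c,j}+\mathcal N(0,I)\quad(1\le j\le J+1),\qquad y=\frac1{\sqrt D}\sum_{c=1}^D\omega_{c,0}.
\]
The noise terms are independent, and the unused coordinates of $\cC$ are independent standard normals.

The client's distribution is Gaussian. For each $c$, its covariance acts as $H_{J+1}$ on the orthonormal vectors $v_{c,1},\dots,v_{c,J+1}$. It is the identity on the orthogonal complement of all these vectors. So Assumption \ref{as:1} holds. Since $\theta^T\Sigma\theta+\E\xi^2=\E y^2=1$, we have $\|\theta\|\le1$, and Assumption \ref{as:2} holds.

We have $\E[yx]=aD^{-1/2}\sum_cv_{c,1}$. So the component of $\theta=\Sigma^{-1}\E[yx]$ in $\R^D$ is $\varsigma\tau f$, where by Lemma \ref{lem:tri}
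\[
\tau=a\,(H_{J+1}^{-1})_{J+1,1}\ge\frac{(1-\rho^2)(1-\rho)}{\sqrt\rho}\,\rho^{J+1}\ge(1-\rho)^2\rho^{J+1}\ge\frac{\rho^{J+1}}\kappa .
\]
The component $\theta_\cC$ does not depend on $\varsigma$, so $\E[\varsigma\theta_\cC\mid f]=0$. This is therefore a hard family. By Lemma \ref{lem:red} and the upper bound on $M$, it remains to show that
\begin{equation}\label{eq:leak}
\iota\le\tfrac12D^3n^2\beta^{2J},\qquad\text{where }\beta:=\frac{48\kappa^2DJn}k\le\frac12 .
\end{equation}

\medskip\noindent\textbf{Step 1: a more informative experiment.} Index the samples by $i\in[n]$. For each chain $c$, form a graph whose vertices carry independent uniform signs.
\begin{itemize}
\item A \emph{sample vertex} $(j,i)$, for $0\le j\le J$ and $i\in[n]$, carries the sign of $\omega_{c,j,i}$. These vertices, for fixed $j$, form \emph{layer} $j$.
\item A \emph{feature vertex} $[j,l]$, for $1\le j\le J$ and $l\in[p]$, carries the sign of coordinate $l$ of $v_{c,j}$. It is joined to all vertices of layers $j-1$ and $j$.
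\end{itemize}
For an edge $e$ with sample endpoint $(j,i)$, let $X_e$ be the product of the signs at its endpoints. Put
\[
\gamma_e=a\,|\omega_{c,j,i}|\sqrt{2/p},\qquad Y_e=\gamma_eX_e+\mathcal N(0,1),
\]
with independent noises. If $e$ and $e'$ join $[j,l]$ to $(j-1,i)$ and $(j,i)$, then $(Y_e-Y_{e'})/\sqrt2$ realizes coordinate $l$ of $x_{c,j}$ in sample $i$. Each edge is used for exactly one such coordinate.

Let $\mathcal O$ consist of all the magnitudes $|\omega_{c,j,i}|$ and all the values $\omega_{c,0,i}$, $\tilde s_c\,\omega_{c,J,i}$ and $\tilde s_c\,\omega_{c,J+1,i}$. The labels and the remaining coordinates can be generated from $\mathcal O$ and independent noise. Hence $\iota\le\mathcal I(s;\mathcal O,(Y_e)_e)$.

\medskip\noindent\textbf{Step 2: from noise to erasures.} This step follows \citep{polyanskiy}. Given the magnitudes, declare each edge \emph{open} independently with probability $q_e=\min\{1,2\gamma_e^2\}$. Let $\tilde Y_e=X_e$ if $e$ is open, and let $\tilde Y_e=0$ otherwise.

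We replace $Y_e$ by $\tilde Y_e$ one edge at a time. Let $\mathcal V$ consist of $\mathcal O$ and the current observations on all other edges. Conditionally on $\mathcal V$, the number $\gamma_e$ is fixed, and the noise on $e$ is independent of $(s,X_e)$. Write $\mathcal I_{\mathcal V}$ for mutual information under this conditional law. By Lemma \ref{lem:sdpi},
\[
\mathcal I(s;Y_e\mid\mathcal V)\le\E\big[q_e\,\mathcal I_{\mathcal V}(s;X_e)\big]=\mathcal I(s;\tilde Y_e\mid\mathcal V).
\]
By the chain rule, no replacement decreases the information. So $\iota\le\mathcal I(s;\mathcal O,(\tilde Y_e)_e)$.

\medskip\noindent\textbf{Step 3: two chains must be crossed.} Call chain $c$ \emph{crossed} if an open path joins its layers $0$ and $J$. Condition on the magnitudes and on the set of open edges, both of which are observed. The vertex signs, the signs of the $\omega_{c,J+1,i}$, the $\tilde s_c$ and $\varsigma$ are still independent and uniform. Recall that $s=\varsigma\tilde s$.

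Suppose that chain $c$ is not crossed. Flip $\tilde s_c$, all the $\omega_{c,J+1,i}$, and the signs in every open component of chain $c$ that meets layer $J$. This preserves the law and all observations, and it flips only $s_c$ in $s$. Flipping $\varsigma$ with $\tilde s$ fixed also preserves the law and the observations, and it sends $s$ to $-s$.

If at most one chain is crossed, these flips generate all sign changes of $s$. The posterior of $s$ is then uniform. Crossings of different chains are independent and have a common probability $P_\times$. Therefore
\begin{equation}\label{eq:two}
\iota\le D\log2\cdot\binom D2P_\times^2\le\tfrac12D^3P_\times^2 .
\end{equation}

\medskip\noindent\textbf{Step 4: counting paths.} A self-avoiding path from layer $0$ to layer $J$ visits some number $h\ge J$ of feature vertices. Sample vertices have degree at most $2p$, and feature vertices have degree $2n$. So there are at most $n(4np)^h$ such paths for each $h$.

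Such a path has $2h$ edges, two end sample vertices and $h-1$ interior sample vertices. An edge has $q_e\le(\kappa-1)\omega^2/p$, where $\omega$ belongs to its sample endpoint. Since $\E\omega^2=1$ and $\E\omega^4=3$, the path is open with probability at most $3^{h-1}((\kappa-1)/p)^{2h}$. Using $p\ge k/(4DJ)$,
\[
P_\times\le\frac n3\sum_{h\ge J}\Big(\frac{12(\kappa-1)^2n}p\Big)^h\le\frac n3\sum_{h\ge J}\beta^h\le n\beta^J .
\]
Together with \eqref{eq:two}, this proves \eqref{eq:leak}.\qed

\subsection{Proof of Theorem \ref{th:floor}}
We construct a hard family with $D=2$, $r=\lfloor k/2\rfloor$ and zero leakage. Let $N=\lfloor n/2\rfloor+1$, so that $n<2N\le n+2$. The covariate has blocks $x_1,\dots,x_N\in\R^2$. The first $N-1$ lie in $\cC$, which is possible since $2(N-1)\le n\le k-r$. The last block is $\R^D$. The unused coordinates are independent standard normals.

Let $R_\psi$ be the rotation of the plane by the angle $\psi$, and let $e=(1,0)^T$. Put $c=(\kappa+1)/2$ and $t=(\kappa-1)/(\kappa+1)$. Let $u_0,\dots,u_N\in\R^2$ be a centered stationary Gaussian autoregressive sequence with $\E u_iu_j^T=c\,(-t)^{|i-j|}I_2$.

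A client has a parameter $\varphi$. For each sample, it draws a fresh sequence $(u_j)$ and an independent angle $\psi\in[0,2\pi)$ with density $(1+\cos(\psi-\varphi))/(2\pi)$. It sets
\[
x_j=R_{j\psi}u_j\quad(1\le j\le N),\qquad y=\langle e,u_0\rangle/\sqrt c .
\]

\medskip\noindent\textbf{The assumptions.} We have $\E R_{j\psi}=\frac12R_{j\varphi}$ for $|j|=1$, and $\E R_{j\psi}=0$ for $|j|\ge2$. Since $ct/2=a^2$, the covariance of $(x_1,\dots,x_N)$ is $O(H_N\otimes I_2)O^T$, where $O=\mathrm{diag}(R_\varphi,\dots,R_{N\varphi})$. So Assumption \ref{as:1} holds. The only nonzero block of $\E[yx]$ is the first, which equals $-a^2R_\varphi e/\sqrt c$. Hence the blocks of $\theta$ are
\[
\theta^{(j)}=-\frac{a^2}{\sqrt c}\,(H_N^{-1})_{j1}\,R_{j\varphi}e .
\]
Since $\E y^2=1$, we have $\|\theta\|\le1$. By Lemma \ref{lem:tri} and $1-\rho^2\ge1/\sqrt\kappa$,
\[
\tau:=\|\theta^{(N)}\|\ge\frac{(1-\rho^2)\rho^N}{\sqrt c}\ge\frac{\rho^N}\kappa .
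\]
Given $\psi$, the covariate is Gaussian, and its covariance has norm at most $c(1+t)/(1-t)=c\kappa\le\kappa^2$. So $\|\langle u,x\rangle\|_{L^4}\le3^{1/4}\kappa$ for unit $u$, and $\|\xi\|_{L^4}\le3^{1/4}(1+\kappa)\le3\kappa$. Thus Assumption \ref{as:2} holds.

\medskip\noindent\textbf{The prior.} Let $\vartheta$ be uniform on $\{0,\pi/2\}$, and let $f=R_\vartheta e$. Given $\vartheta$, the client takes $\varphi=(\vartheta+\pi l)/N$ with $l$ uniform on $\{0,\dots,2N-1\}$. Then $\theta^{(N)}=\varsigma\tau f$ with $\varsigma=-(-1)^l$. For $1\le j<N$,
\[
\sum_{l=0}^{2N-1}(-1)^l\exp(\mathrm i\pi lj/N)=\sum_{l=0}^{2N-1}\exp\big(\mathrm i\pi l(N+j)/N\big)=0 .
\]
So $\E[\varsigma\theta_\cC\mid f]=0$, and we have a hard family.

\medskip\noindent\textbf{The leakage.} The client's data depend on $\varphi$ only through the angles $\psi_1,\dots,\psi_n$. Their joint density $\prod_{i=1}^n(1+\cos(\psi_i-\varphi))/(2\pi)$ is a trigonometric polynomial in $\varphi$ of degree at most $n<2N$. Averaging over $l$ removes every nonconstant term, so the result does not depend on $\vartheta$. Hence $\iota=0$, and Lemma \ref{lem:red}(a) gives $\cR\ge\rho^{2N}/(96\kappa^2)\ge\rho^{n+2}/(96\kappa^2)$.\qed

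\subsection{Combining the Bounds}
Constants in this subsection depend only on $\kappa$, $\sigma$ and $A$, and $k$ is large. Put $\lambda=\log(k/n)$, so that $(\log k)/A\le\lambda\le\log k$.

\begin{proof}[Proof of Theorem \ref{th:main}]
Let $\Xi=1+\nu\log(2\nu)/\log k$.

\emph{Upper bound.} By Remark \ref{rem:base} and $d\le k^A$, there is a constant $C_1\ge2$ such that, for $2\le K\le\nu/2$, the logarithm of the right side of \eqref{eq:M} is at most
\[
2K\lambda+C_1\big(\log k+\nu\log(2\nu)\big)\le\lambda\,(2K+C_1A\,\Xi).
\]
Take $K=\lfloor(\nu-C_1A\,\Xi)/2\rfloor$. Suppose that $K\ge2$. Then $2K+2\le\nu\le n$, and \eqref{eq:M} holds because $\log M=L\lambda\ge\nu\lambda$. Theorem \ref{th:up} gives $\cR\le1300\kappa^6\rho^{\nu-C_1A\Xi-2}$. If $K\le1$, then $\nu<C_1A\,\Xi+4$, and so $\cR\le1\le\rho^{\nu-C_1A\Xi-4}$.

\emph{Lower bound.} If $n<L$, apply Theorem \ref{th:floor}. Otherwise $\nu=L\ge3$. Choose a constant $C_2$ with
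\[
C_2/2\ge4A+A\log\big(96\kappa^2(1+C_2)\big),
\]
and let $D=2$ and $J=\lceil(L+C_2\Xi)/2\rceil$. Since $\log(2L)\le\log k$, we have $\Xi\le2L$, and so $J\le(1+C_2)L\le(1+C_2)k^{1/(4A)}$. For large $k$, it follows that $k\ge192\kappa^2Jn$ and that $\epsilon:=\log(96\kappa^2J)/\lambda\le1/2$. Since $\log(2L)\ge1$,
\[
\epsilon L\le A\Big(1+\log\big(96\kappa^2(1+C_2)\big)\Big)\frac{L\log(2L)}{\log k}\le\Big(\frac{C_2}2-3A\Big)\Xi .
\]
Therefore
\[
2J\log\frac k{96\kappa^2Jn}=2J(1-\epsilon)\lambda\ge\Big(L-\epsilon L+\frac{C_2\Xi}2\Big)\lambda\ge(L+3A)\lambda\ge\log M+\log(128n^2).
\]
Also $M\ge k^3\ge1024k^2$. So Theorem \ref{th:gauss}(a) applies. It gives a lower bound of $\rho^{L+C_2\Xi+4}/(96\kappa^2)$, on Gaussian instances.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:angle}]
If $\lambda_k(S)\ge1/(8k)$, then $\|P_{\hat B}-P_B\|^2=\|P_{\hat B}^\perp P_B\|^2\le8k\,\Phi(\hat B)$. By Markov's inequality, it suffices to have $\E\,\Phi(\hat B)\le1/(128k)$. Theorem \ref{th:up} gives this with $2K=\log k/\log(1/\rho)+O(1)$, and then $2K+2\le n$ for large $k$. By Remark \ref{rem:base},
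\[
\log M^*\le2K\big(\lambda+O(\log\log k)\big)+O(\log k).
\]
For the converse, let $J$ be the largest integer with $\rho^{2J+2}\ge\kappa^2/k$, so that $2J=\log k/\log(1/\rho)-O(1)$. Apply Theorem \ref{th:gauss}(b) with the largest $M$ that it allows. This gives, already for Gaussian instances,
\[
\log M^*\ge2J\big(\lambda-O(\log\log k)\big)-O(\log k).
\]
Since $\lambda\ge(\log k)/A$, both bounds equal $(1+o(1))\,\lambda\log k/\log(1/\rho)$.
\end{proof}

\end{document}
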